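# SHARP TRUNCATION ERRORS IN SEQUENTIAL MULTI-HYPOTHESIS TESTING FOR COMPOUND POISSON PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a Bayesian sequential test of finitely many simple hypotheses about a compound Poisson process must end by the $n$th arrival. The resulting excess risk is also the error of the $n$th successive approximation to the minimum Bayes risk. Over all problems with arrival rates at most $\Lambda$ and risk of immediate stopping at most $A>1/\Lambda$, its supremum is shown to be exactly $A(1-1/(\Lambda A))^{n+1}$. When the number of hypotheses is free, one linear inequality describes the closure of the set of all error sequences. For fixed distinct hypotheses with equivalent mark distributions, and positive error costs multiplied by a large factor, the error is bounded from both sides uniformly in $n$. This determines the number of iterations needed for a given accuracy up to an additive constant.

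*Mathematics Subject Classification.* Primary 62L10; Secondary 62L15, 62C10, 60G40.

*Key words and phrases.* Sequential hypothesis testing, compound Poisson processes, optimal stopping, truncation, Chernoff information.

## 1. Introduction

Let $X_t=X_0+\sum_{k=1}^{N_t}Y_k$, $t\ge0$, be a compound Poisson process with arrival times $\sigma_1<\sigma_2<\cdots$ ($\sigma_0\equiv0$) and nonzero marks $Y_k\in\mathbb R^d$. Its arrival rate and mark distribution are specified by one of $M\ge2$ hypotheses
$$H_i:(\lambda,\nu)=(\lambda_i,\nu_i),\qquad i\in I\triangleq\{1,\dots,M\},$$
where $0<\lambda_1\le\cdots\le\lambda_M$. The index $\Theta$ of the true hypothesis has a prior distribution $\vec\pi$ in the simplex $E$ of probability vectors on $I$.

An observer stops at a stopping time $\tau$ of $X$ and announces an index $d$ based on the path seen so far. Announcing $i$ under $H_j$ costs $a_{ij}\ge0$, with $a_{ii}=0$, and the Bayes risk is
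$$R(\vec\pi,\tau,d)\triangleq\mathbb E^{\vec\pi}\big[\tau+\mathbf 1_{\{\tau<\infty\}}a_{d\Theta}\big].$$
Write $V(\vec\pi)$ for its infimum, and $V_n(\vec\pi)$ for its infimum subject to $\tau\le\sigma_n$. In particular,
$$V_0(\vec\pi)=h(\vec\pi)\triangleq\min_{i\in I}\sum_{j\in I}a_{ij}\pi_j$$
is the risk of stopping at once. The functions $V_n$ can be computed recursively, and our objective is to determine the error $V_n-V$.

Peskir and Shiryaev (2000) found the optimal test of two hypotheses about a simple Poisson process. Dayanik and Sezer (2006) allowed general marks, by a likelihood-ratio method whose error analysis is specific to $M=2$. Dayanik, Poor and Sezer (2008) solved the problem for every $M$. Their algorithm and their nearly optimal strategies rest on the estimate
$$\|V_n-V\|\le\Big(\sum_{i,j}a_{ij}\Big)^{3/2}\sqrt{\frac{\lambda_M}{n-1}},\tag{1.1}$$
where $\|\cdot\|$ is the supremum norm on $E$. Ludkovski and Sezer (2012, Proposition 3.1) obtained the same order for undiscounted finite-horizon problems. Dayanik, Goulding and Poor (2008) obtained the order $1/n$ in discrete time.

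Geometric upper bounds are available from general theory; see Krasnosel'skii (1964) and Du (1990) for monotone concave operators, and Lincoln and Rantzer (2006) for value iteration. Related work on undiscounted stopping and long horizons includes Peng, Stachurski and Yang (2026) and Klimsiak and Rozkosz (2020). Geometric decay as such is therefore not our contribution. Upper bounds of this kind leave open which errors actually occur in testing problems, and how large the error is for given hypotheses.

In this paper we address both questions. Let $\Lambda A>1$ and $q\triangleq1-1/(\Lambda A)$. We show that every problem with $\lambda_M\le\Lambda$ and $\|h\|\le A$ satisfies
$$\sum_{n=1}^\infty q^{-n}\big[V_{n-1}(\vec\pi)-V_n(\vec\pi)\big]\le A.\tag{1.2}$$
If $M$ is allowed to vary, there is no other restriction: every sequence that decreases to zero and obeys (1.2) is a uniform limit of error sequences (Proposition 4.2). Moreover, for each fixed $M\ge2$ and each $n\ge0$, the supremum over these problems is
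$$\sup\|V_n-V\|=A\Big(1-\frac1{\Lambda A}\Big)^{n+1}\tag{1.3}$$
(Proposition 4.3).

Next, fix distinct hypotheses with mutually absolutely continuous mark distributions, and let $a_{ij}=Kb_{ij}$ with $b_{ij}>0$ for $i\ne j$. Proposition 5.2 gives explicit constants $r\in(0,1)$ and $v>0$ such that
$$\|V_n-V\|=\frac{Kr^n}{\sqrt n}\exp\Big\{-(1+o(1))\frac{\pi^2v\,n}{8\ln^2K}+O(1)\Big\}\quad\text{as }K\to\infty,\tag{1.4}$$
uniformly in $n\ge1$. (Without an arrow or a subscript, $\pi$ is the circle constant.) The factor $r^n/\sqrt n$ is familiar from fixed-sample tests; see Chernoff (1952), Bahadur and Ranga Rao (1960), Moscarini and Smith (2002), and, for the exponent under general losses, Park and Lee (2026). In (1.4) it measures the difference between two optimal sequential risks, each of which may be far larger than that difference. To our knowledge, the characterization by (1.2), the equality (1.3) and the estimate (1.4) are new.

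Informally, the number of iterations needed in the worst case grows like $A\ln A$ with the cost $A$ of an error. For fixed hypotheses as in (1.4), it grows only logarithmically with the cost.

Section 2 recalls the optimal stopping formulation. Section 3 proves (1.2), and Section 4 proves its converse. Fixed hypotheses are studied in Section 5, and Section 6 contains examples. Section 7 extends (1.2) to two other Bayes risks. The longer proofs are in the appendix.

## 2. Problem description

Let $\mathbb F=\{\mathcal F_t\}_{t\geq 0}$ be the filtration of $X$, and let $p_i$ be the density of $\nu_i$ with respect to a common measure $\mu$. The posterior probabilities are
$$\Pi_i(t)=\frac{\pi_ie^{-\lambda_it}\prod_{k=1}^{N_t}\lambda_ip_i(Y_k)}{\sum_{j\in I}\pi_je^{-\lambda_jt}\prod_{k=1}^{N_t}\lambda_jp_j(Y_k)},\qquad i\in I.\tag{2.1}$$
Under $\mathbb P^{\vec\pi}$, the process $\Pi=(\Pi_1,\dots,\Pi_M)$ is a right-continuous martingale and a strong Markov process. For bounded Borel $w:E\to\mathbb R$, define
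$$Jw(t,\vec\pi)\triangleq\mathbb E^{\vec\pi}\big[t\wedge\sigma_1+\mathbf 1_{\{t<\sigma_1\}}h(\Pi(t))+\mathbf 1_{\{t\ge\sigma_1\}}w(\Pi(\sigma_1))\big],\qquad J_0w\triangleq\inf_{t\in[0,\infty]}Jw(t,\cdot).$$

We use the following results of Dayanik, Poor and Sezer (2008, Sections 2 and 3).

**Proposition 2.1.** *For every $\vec\pi\in E$ and $n\ge0$,*
$$V(\vec\pi)=\inf_\tau\mathbb E^{\vec\pi}\big[\tau+\mathbf 1_{\{\tau<\infty\}}h(\Pi(\tau))\big],\qquad V_n(\vec\pi)=\min_{\tau\le\sigma_n}\mathbb E^{\vec\pi}\big[\tau+h(\Pi(\tau))\big],$$
*where $\tau$ ranges over $\mathbb F$-stopping times. The functions $V_n$ are continuous, satisfy $V_{n+1}=J_0V_n$, and decrease uniformly to $V=J_0V$. The stopping time $U_0\triangleq\inf\{t\ge0:V(\Pi(t))=h(\Pi(t))\}$ has finite mean and attains $V(\vec\pi)$.*

A *problem* is a choice of $M$, of the hypotheses and of the costs. Let $\mathcal T(\Lambda,A)$ be the class of problems with $\lambda_M\le\Lambda$ and $\|h\|\le A$. The *error sequence* of a problem at $\vec\pi$ is $(V_n(\vec\pi)-V(\vec\pi))_{n\ge0}$.

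## 3. Successive approximations

The map $w\mapsto Jw(t,\vec\pi)$ is affine and increasing. Hence $J_0$ is increasing and concave in $w$. We first bound its value at the zero function $\mathbf 0$.

**Lemma 3.1.** *We have $J_0\mathbf 0\ge h\wedge(1/\lambda_M)$. Consequently, $V(\vec\pi)=h(\vec\pi)$ whenever $h(\vec\pi)\le1/\lambda_M$.*

*Proof.* By (2.1), for every $t\in[0,\infty]$,
$$J\mathbf 0(t,\vec\pi)=\int_0^t\sum_j\pi_je^{-\lambda_ju}\,du+\min_i\sum_ja_{ij}\pi_je^{-\lambda_jt}\ge\frac{1-e^{-\lambda_Mt}}{\lambda_M}+e^{-\lambda_Mt}h(\vec\pi).$$
The right side is a convex combination of $1/\lambda_M$ and $h(\vec\pi)$. The second claim follows from $h\ge V=J_0V\ge J_0\mathbf 0$. □

Thus all errors vanish on $\mathcal T(\Lambda,A)$ if $\Lambda A\le1$. From now on let $\Lambda A>1$ and $q=1-1/(\Lambda A)$. On $\mathcal T(\Lambda,A)$ the lemma gives
$$J_0\mathbf 0\ge(1-q)h.\tag{3.1}$$
The next proof refines the concavity argument of the works cited in Section 1 by keeping all the earlier iterates in the induction.

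**Proposition 3.2.** *Every problem in $\mathcal T(\Lambda,A)$ satisfies*
$$\sum_{n=1}^\infty q^{-n}(V_{n-1}-V_n)\le h\qquad\text{on }E.\tag{3.2}$$

*Proof.* Let $w_0\triangleq\mathbf 0$ and $w_n\triangleq(1-q)\sum_{k=0}^{n-1}q^{n-1-k}V_k$. We claim that $V_n\ge w_n$. This is clear for $n=0$; suppose that it holds for some $n$. The function $w_n$ is a convex combination of $V_0,\dots,V_{n-1}$ and $\mathbf 0$, in which $\mathbf 0$ has weight $q^n$. Monotonicity, concavity and (3.1) give
$$V_{n+1}\ge J_0w_n\ge(1-q)\sum_{k=0}^{n-1}q^{n-1-k}V_{k+1}+q^n(1-q)V_0=w_{n+1},$$
which proves the claim.

Since $w_n=qw_{n-1}+(1-q)V_{n-1}$, we have
$$V_n-w_n=q(V_{n-1}-w_{n-1})-(V_{n-1}-V_n).$$
Dividing by $q^n$ and summing yields
$$0\le q^{-n}(V_n-w_n)=h-\sum_{k=1}^nq^{-k}(V_{k-1}-V_k).$$
Now let $n\to\infty$. □

**Corollary 3.3.** *For every problem in $\mathcal T(\Lambda,A)$ and every $n\ge0$,*
$$V_n-V\le q^{n+1}\Big[h-\sum_{k=1}^nq^{-k}(V_{k-1}-V_k)\Big]\le q^{n+1}V_n\le Aq^{n+1}.\tag{3.3}$$
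*In particular, an optimal strategy for $V_n$ is $\varepsilon$-optimal for $V$ once $n\ge\Lambda A\ln(A/\varepsilon)$.*

*Proof.* We have
$$V_n-V=\sum_{k>n}(V_{k-1}-V_k)\le q^{n+1}\sum_{k>n}q^{-k}(V_{k-1}-V_k),$$
so (3.2) gives the first inequality. The second follows from $q^{-k}\ge1$, and the last assertion from $q\le e^{-1/(\Lambda A)}$. □

**Remark 3.4.** The first bound in (3.3) involves only iterates that have already been computed, so it can serve as a termination test. With $\Lambda=\lambda_M$ and $A=\|h\|$, even the last bound is smaller than (1.1) for every $n\ge2$, because $e^{-x}<x^{-1/2}$ for $x>0$.

## 4. Attainable errors

Let $\mathcal E$ be the set of nonincreasing sequences $(e_n)_{n\ge0}$ with limit zero such that
$$\sum_{n\ge1}q^{-n}(e_{n-1}-e_n)\le A.$$
To realize these sequences, we let the truth be learned in two ways. Some marks disclose it outright, at exactly the rate that pays for the waiting. It also becomes known after $D$ arrivals, although fewer than $D$ ordinary marks are almost worthless.

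**Lemma 4.1.** *Suppose that all arrival rates equal $\Lambda$, and that a Borel set $\Gamma$ satisfies $\nu_i(\Gamma)=1-q$ for every $i$. Let $\gamma$ be the time of the first mark in $\Gamma$. Let $D$ be a positive integer-valued function of $\Theta$ such that $\zeta\triangleq\gamma\wedge\sigma_D$ is an $\mathbb F$-stopping time, and put*
$$\Delta\triangleq\sup_{t\le\zeta}\big|h(\Pi(t))-A\mathbf 1_{\{t<\zeta\}}\big|.$$
*Then, for every $n\ge0$,*
$$\big|V_n(\vec\pi)-V(\vec\pi)-A\,\mathbb E^{\vec\pi}[q^D;D>n]\big|\le2\,\mathbb E^{\vec\pi}\Delta.$$

*Proof.* Let $\tau\le\sigma_n$ be a stopping time and $\tau'\triangleq\tau\wedge\zeta$. Since $h\ge0$,
$$\tau+h(\Pi(\tau))\ge\tau'+A\mathbf 1_{\{\tau'<\zeta\}}-\Delta.$$
If $\tau\le\zeta$, the reverse inequality holds with $+\Delta$ in place of $-\Delta$.

Under every hypothesis, marks in $\Gamma$ arrive at rate $\Lambda(1-q)=1/A$. Hence $A\mathbf 1_{\{\gamma\le t\}}-t\wedge\gamma$ is a martingale. As $\tau'\le\zeta\le\gamma$, optional sampling and monotone convergence give $\mathbb E^{\vec\pi}\tau'=A\,\mathbb P^{\vec\pi}\{\tau'=\gamma\}$. Therefore
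$$\mathbb E^{\vec\pi}\big[\tau'+A\mathbf 1_{\{\tau'<\zeta\}}\big]=A-A\,\mathbb P^{\vec\pi}\{\tau'=\zeta<\gamma\}.$$
The last event is contained in $\{D\le n,\ \sigma_D<\gamma\}$, whose probability is $\mathbb E^{\vec\pi}[q^D;D\le n]$. The two events coincide when $\tau=\zeta\wedge\sigma_n$. It follows that
$$\big|V_n(\vec\pi)-A+A\,\mathbb E^{\vec\pi}[q^D;D\le n]\big|\le\mathbb E^{\vec\pi}\Delta.$$
Combining this inequality with its limit as $n\to\infty$ proves the lemma. □

Our first main result uses the polynomial secret-sharing scheme of Shamir (1979) to produce such a delay with conditionally i.i.d. marks.

**Proposition 4.2.** *The closure, under uniform convergence, of the set of error sequences of problems in $\mathcal T(\Lambda,A)$ is $\mathcal E$.*

*More precisely, for every $\varepsilon>0$ there is a single problem, with all rates equal to $\Lambda$, finitely many possible marks, and $a_{ij}=A$ for $i\ne j$, such that for every $(e_n)\in\mathcal E$ some prior $\vec\pi$ satisfies*
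$$\sup_{n\ge0}\big|V_n(\vec\pi)-V(\vec\pi)-e_n\big|\le\varepsilon.$$

*Proof.* Error sequences belong to $\mathcal E$ by Proposition 3.2, and $\mathcal E$ is closed by Fatou's lemma. It remains to prove the second statement.

Choose an integer $m\geq 1$ and then a prime $p$ such that $Aq^m+2A(1+m^2)/p\le\varepsilon$. The hypotheses are the pairs $(k,P)$, where $1\le k\le m$ and $P$ is a polynomial of degree less than $k$ over $\mathbb Z/p\mathbb Z$, the zero polynomial included. Under $(k,P)$, a mark is

- the label $(k,P)$ itself, with probability $1-q$;
- the triple $(k,u,P(u))$ with $u$ uniform on $\mathbb Z/p\mathbb Z$, with probability $q$.

We code labels and triples by distinct positive integers, and let $\Gamma$ be the set of labels. With the stated costs, $h(\vec\pi)=A(1-\max_i\pi_i)\le A$. Let $D$ be the first component of the true hypothesis. Every mark shows $D$, so $\zeta$ is a stopping time.

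Given $(e_n)\in\mathcal E$, put $c_k\triangleq q^{-k}(e_{k-1}-e_k)/A$ for $k<m$, and $c_m\triangleq1-\sum_{k<m}c_k$. These numbers are nonnegative by the definition of $\mathcal E$. Give $(k,P)$ the prior probability $c_kp^{-k}$. The two sums
$$A\,\mathbb E^{\vec\pi}[q^D;D>n]=\sum_{n<k\le m}Ac_kq^k,\qquad e_n=\sum_{k>n}(e_{k-1}-e_k)$$
have the same terms for $k<m$. In each, the remaining terms add up to a number in $[0,Aq^m]$. So the sums differ by at most $Aq^m$.

Outside an event of probability at most $m^2/p$, the triples among the first $m$ marks have distinct points $u$. In that case the posterior behaves as follows. Before $\sigma_1$, each of its coordinates is at most $1/p$. For $\sigma_1\le t<\zeta$, it is uniform on the $p^{D-N_t}\ge p$ polynomials of degree less than $D$ that interpolate the observed values. At time $\zeta$ it is a point mass. Thus $\Delta\le A/p$ in that case, while $\Delta\le A$ always. Hence $\mathbb E^{\vec\pi}\Delta\le A(1+m^2)/p$, and Lemma 4.1 completes the proof. □

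This construction uses many hypotheses. The largest error at a given $n$ can be approached with only two, if the costs are unequal.

**Proposition 4.3.** *For every $M\ge2$ and $n\ge0$, the supremum of $\|V_n-V\|$ over the problems in $\mathcal T(\Lambda,A)$ with $M$ hypotheses equals $Aq^{n+1}$.*

*Proof.* The upper bound is (3.3). For the lower bound, fix $\varepsilon\in(0,1)$, let all rates equal $\Lambda$, and write $\delta_y$ for the unit mass at $y$. Put
$$\nu_1=(1-q)\delta_1+q\delta_{-1},\qquad\nu_i=(1-q)\delta_i+\varepsilon q\delta_{-1}+(1-\varepsilon)q\delta_{-2}\quad(i\ge2).$$
For $j\ne i$, let $a_{ij}=A$ if $i=2$, and $a_{ij}=A\varepsilon^{-(n+1)}$ otherwise. Announcing $2$ shows that $\|h\|\le A$. Take
$$\vec\pi=\frac{(1,\varepsilon,0,\dots,0)}{1+\varepsilon},\qquad\Gamma=\{1,\dots,M\},\qquad D\equiv n+1.$$

On $\{\Theta=1\}$ we have $h(\Pi(\gamma))=0$, and for $t<\gamma$,
$$\frac{\Pi_2(t)}{\Pi_1(t)}=\varepsilon^{N_t+1},\qquad h(\Pi(t))=A\,\frac{1\wedge\varepsilon^{N_t-n}}{1+\varepsilon^{N_t+1}}.$$
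So $\Delta\le A\varepsilon$ on this event, and $\mathbb E^{\vec\pi}\Delta\le2A\varepsilon$. Lemma 4.1 gives $V_n(\vec\pi)-V(\vec\pi)\ge Aq^{n+1}-4A\varepsilon$. Let $\varepsilon\downarrow0$. □

## 5. Fixed hypotheses

The hypotheses of Section 4 were tuned to the costs. We now hold the hypotheses fixed and let the costs grow, which is equivalent to letting observation become cheap.

**Assumption 5.1.** The pairs $(\lambda_i,\nu_i)$ are distinct, and the $\nu_i$ are mutually absolutely continuous. The costs are $a_{ij}=Kb_{ij}$, where $b_{ij}>0$ is fixed for $i\ne j$.

No moment condition is imposed, and simple Poisson processes are included. We take $\mu=\nu_1$ and $0<p_i<\infty$. Under $H_i$, the variables $Z_m\triangleq(\sigma_m-\sigma_{m-1},Y_m)$ are i.i.d. with density $g_i(t,y)\triangleq\lambda_ie^{-\lambda_it}p_i(y)$ with respect to $dt\,\mu(dy)$. For $i\ne j$ and $0\le s\le1$, let
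$$\varphi_{ij}(s)\triangleq\int g_i^sg_j^{1-s}=\frac{\lambda_i^s\lambda_j^{1-s}}{s\lambda_i+(1-s)\lambda_j}\int p_i^sp_j^{1-s}\,d\mu.\tag{5.1}$$
This function is continuous and strictly convex, is smooth on $(0,1)$, and equals one at both endpoints. It therefore has a unique minimizer $s_{ij}\in(0,1)$. Define
$$r_{ij}\triangleq\varphi_{ij}(s_{ij}),\qquad v_{ij}\triangleq\frac{\varphi_{ij}''(s_{ij})}{r_{ij}},\qquad r\triangleq\max_{i\ne j}r_{ij},\qquad v\triangleq\min\{v_{ij}:r_{ij}=r\}.$$
A pair with $r_{ij}=r$ is called *critical*. We abbreviate $L\triangleq\ln K$ and $\omega\triangleq\pi^2/8$. The following is our second main result.

**Proposition 5.2.** *Let Assumption 5.1 hold, let $\delta\in(0,1)$, and let $\vec\pi\in E$ have positive coordinates. There are positive constants $c$, $C$, $K_0$ such that, for all $K\ge K_0$ and all $n\ge1$,*
$$c\,\frac{Kr^n}{\sqrt n}\,e^{-(1+\delta)\omega vn/L^2}\le V_n(\vec\pi)-V(\vec\pi)\le\|V_n-V\|\le C\,\frac{Kr^n}{\sqrt n}\,e^{-(1-\delta)\omega vn/L^2}.\tag{5.2}$$

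The proof is in the appendix. It starts from the next lemma, which holds for every problem and removes the unknown stopping boundary from the question.

**Lemma 5.3.** *Let $\underline h_n\triangleq\inf_{t\le\sigma_n}h(\Pi(t))$. Then*
$$\tfrac12\,\mathbb E^{\vec\pi}\big[h(\Pi(\sigma_n));\,\underline h_n\ge2\|V\|\big]\le V_n(\vec\pi)-V(\vec\pi)\le\mathbb E^{\vec\pi}\big[h(\Pi(\sigma_n));\,\underline h_n\ge1/\lambda_M\big].$$

*Proof.* The risk of $U_0\wedge\sigma_n$ is at most $V(\vec\pi)+\mathbb E^{\vec\pi}[h(\Pi(\sigma_n));U_0>\sigma_n]$. By Lemma 3.1, $\underline h_n\ge1/\lambda_M$ on $\{U_0>\sigma_n\}$. This proves the upper bound.

For the lower bound, let $\tau\le\sigma_n$ attain $V_n(\vec\pi)$. Consider the rule that waits until $\tau$ and then stops on entering $\{V=h\}$. By the strong Markov property and Proposition 2.1, its risk is $\mathbb E^{\vec\pi}[\tau+V(\Pi(\tau))]$, which is therefore at least $V(\vec\pi)$. With $F\triangleq\{h(\Pi(\tau))\ge2\|V\|\}\in\mathcal F_\tau$, we obtain
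$$V_n(\vec\pi)-V(\vec\pi)\ge\mathbb E^{\vec\pi}\big[(h-V)(\Pi(\tau))\big]\ge\tfrac12\mathbb E^{\vec\pi}[h(\Pi(\tau));F]\ge\tfrac12\mathbb E^{\vec\pi}[h(\Pi(\sigma_n));F].$$
The last step holds because $h$ is concave and $\Pi$ is a bounded martingale. Finally, $F\supseteq\{\underline h_n\ge2\|V\|\}$. □

**Corollary 5.4.** *Let Assumption 5.1 hold, and let $K\to\infty$.*

(i) *Uniformly in $\varepsilon\in[e^{-L^2},1]$, the smallest $n$ with $\|V_n-V\|\le\varepsilon$ is*
$$\frac{\ln(K/\varepsilon)-\frac12\ln\ln(K/\varepsilon)}{\ln(1/r)}+O(1).\tag{5.3}$$

(ii) *The lower and upper limits of $-n^{-1}\ln\|V_n-V\|$ as $n\to\infty$ are both of the form*
$$\ln\frac1r+(1+o(1))\frac{\pi^2v}{8\ln^2K}.$$

*Proof.* Let $n_*$ be the fraction in (5.3). It has the order of $\ln(K/\varepsilon)$, so $n_*\to\infty$ and $n_*=O(L^2)$. For $n_*/2\le n\le2n_*$, the estimate (5.2) places $\|V_n-V\|$ between two constant multiples of $\varepsilon r^{n-n_*}$. Since $\|V_n-V\|$ is nonincreasing, (i) follows. For (ii), take logarithms in (5.2) and recall that $\delta$ is arbitrary. □

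Formula (5.3) has the same form as the optimal fixed sample size of Moscarini and Smith (2002). By comparison, (1.1) prescribes a number of iterations of order $K^3/\varepsilon^2$.

## 6. Examples

Dayanik, Poor and Sezer (2008, Section 5) test the rates $5$, $10$, $15$ of a simple Poisson process with $a_{ij}=2$ for $i\ne j$. To guarantee an error of at most $0.01$, the bound (1.1) requires about $2.6\times10^8$ iterations. Here $\|h\|=4/3$ and $q=0.95$, so Corollary 3.3 shows that $95$ iterations suffice.

For simple Poisson processes the constants of Section 5 are elementary. If $\kappa=\lambda_j/\lambda_i>1$, minimizing (5.1) gives
$$r_{ij}=\frac{\ln\kappa}{\kappa-1}\exp\Big\{1-\frac{\ln\kappa}{\kappa-1}\Big\},\qquad v_{ij}=\ln^2\kappa.$$
For the three rates above, the critical pair is $(10,15)$, with $r\approx0.980$ and $v\approx0.164$.

Next, let all rates equal $\Lambda$, and let $\nu_i=(1-r)\delta_i+r\delta_{-1}$ for some $r\in(0,1)$. If $w$ vanishes at the corners of $E$, then $J_0w=h\wedge(1/\Lambda+rw)$. Hence
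$$V_n-V=\Big(h-\frac1{\Lambda(1-r)}\Big)^+r^n.$$
With $a_{ij}=AM/(M-1)$ for $i\neq j$ and the uniform prior, (3.2) is an equality for every $r<q$. Thus the base $q$ cannot be lowered even for fixed $M$ and equal costs. In this example $\varphi_{ij}\equiv r$ on $(0,1)$, and the error has no factor $n^{-1/2}$. So mutual absolute continuity cannot simply be dropped from Proposition 5.2.

## 7. Alternative Bayes risks

Dayanik, Poor and Sezer (2008, Section 6) also consider the risks
$$R'\triangleq\mathbb E^{\vec\pi}\big[N_\tau+\mathbf 1_{\{\tau<\infty\}}a_{d\Theta}\big],\qquad R''\triangleq\mathbb E^{\vec\pi}\Big[\sum_{k=1}^{N_\tau}e^{-\rho\sigma_k}f(Y_k)+e^{-\rho\tau}a_{d\Theta}\Big],$$
where $\rho>0$. The successive approximations for $R''$ start from $h$ and are generated by
$$J_0''w(\vec\pi)\triangleq\inf_{t\in[0,\infty]}\mathbb E^{\vec\pi}\Big[\mathbf 1_{\{t<\sigma_1\}}e^{-\rho t}h(\Pi(t))+\mathbf 1_{\{t\ge\sigma_1\}}e^{-\rho\sigma_1}\big(f(Y_1)+w(\Pi(\sigma_1))\big)\Big].$$
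Those for $R'$ are obtained by taking $\rho=0$ and $f\equiv1$.

**Proposition 7.1.** *Let $\rho\ge0$, and suppose that $\mu_j\triangleq\int f\,d\nu_j\in(0,\infty)$ for every $j$. Choose $\kappa>1$ with $a_{ij}\le\kappa\lambda_j\mu_j/(\lambda_j+\rho)$ for all $i,j$. Then the iterates $(J_0'')^nh$ satisfy (3.2) with $q=1-1/\kappa$.*

*Proof.* The operator $J_0''$ is increasing and concave, and $J_0''h\le h$, so the iterates decrease. Moreover,
$$J_0''\mathbf 0(\vec\pi)=\inf_t\min_i\sum_j\pi_j\Big[\big(1-e^{-(\lambda_j+\rho)t}\big)\frac{\lambda_j\mu_j}{\lambda_j+\rho}+e^{-(\lambda_j+\rho)t}a_{ij}\Big]\ge\frac{h(\vec\pi)}\kappa.$$
The proof of Proposition 3.2 uses nothing else. □

For $R'$ and $A>1$, this inequality again characterizes the error sequences. Over all problems with $\max_{i,j}a_{ij}\le A$, their closure is $\mathcal E$ with $q=1-1/A$. Indeed, $R'=R$ when all rates equal one, so Proposition 4.2 applies with $\Lambda=1$.

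## Appendix: proofs of selected results

We first collect estimates for a random walk in an interval. The block argument in parts (b) and (d) is the standard one for small deviations; see Mogul'skii (1974).

**Lemma A.1.** *Let $(S_n)$ be a random walk started at zero, whose steps have mean zero, variance $v>0$ and a finite third absolute moment. Put*
$$W_\ell(n,z,y)\triangleq\mathbb P\Big\{\max_{0\le m\le n}|z+S_m|\le\ell,\ |z+S_n|\le y\Big\}.$$
*For every $\delta\in(0,1)$ there are constants $c,C,B>0$, $\alpha\in(0,1/4]$ and $t_1>1$ such that the following hold for all large $\ell$, with $n_0\triangleq\lceil\alpha^2\ell^2/v\rceil$ and $n_1\triangleq\lceil t_1\ell^2/v\rceil$.*

(a) *$\mathbb P\{z\le S_n\le z+1\}\le C/\sqrt{n+1}$ for all $z$ and $n\ge0$.*

(b) *$W_\ell(n,z,\ell)\le Ce^{-(1-\delta)\omega vn/\ell^2}$ for all $z$ and $n\ge0$.*

(c) *$W_\ell(n,z,B)\ge1/(2\sqrt n)$ if $1\le n\le2n_0$ and $|z|\le\sqrt{vn}$.*

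(d) *If $|z|\le\alpha\ell$, then $W_\ell(n_1,z,\alpha\ell)\ge2e^{-(1+\delta)\omega t_1}$, and $W_\ell(n,z,\alpha\ell)\ge c$ for $n_0\le n\le n_0+n_1$.*

*Proof.* By the Berry–Esseen theorem, the distribution function of $S_n/\sqrt{vn}$ is within $C_*/\sqrt n$ of the standard normal one, for a constant $C_*$. This gives (a).

For (c), let $\phi$ be the standard normal density. Choose $B'$ with $2B'\phi(2)/\sqrt v\ge2C_*+1$, and put $B=3B'$. Let $|z|\le\sqrt{vn}$. If $\sqrt{vn}\ge B'$, the Berry–Esseen bound gives $\mathbb P\{|z+S_n|\le B'\}\ge1/\sqrt n$. Otherwise $|z|<B'$, and Chebyshev's inequality gives $\mathbb P\{|S_n|\le2B'\}\ge3/4$. In both cases,
$$\mathbb P\{|z+S_n|\le B\}\ge\frac3{4\sqrt n}.\tag{A.1}$$

Now let $n\le2n_0$. For large $\ell$ we have $vn\le4\alpha^2\ell^2$, $|z|\le\ell/2$ and $B\le\ell/2$. Put $n'=\lfloor n/2\rfloor$. A path counted in (A.1) that leaves $[-\ell,\ell]$ satisfies
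$$\max_{m\le n'}|S_m|>\ell/2\qquad\text{or}\qquad\max_{n'\le m\le n}|S_n-S_m|>\ell/2.$$
Each of these events depends on one half of the steps, and has probability at most $16\alpha^2$ by Kolmogorov's inequality. Given that half, (a) applied to the other half bounds the probability of $\{|z+S_n|\le B\}$ by $C'/\sqrt n$, where $C'$ does not depend on $\alpha$. Choosing $\alpha$ with $32\alpha^2C'\le1/4$ proves (c).

For (b) and (d), recall that standard Brownian motion killed outside $(-1,1)$ has transition density
$$k_t(x,y)=\sum_{j\ge1}e^{-j^2\omega t}\sin\frac{j\pi(x+1)}2\,\sin\frac{j\pi(y+1)}2.$$
It is continuous for $t>0$ and positive for $x,y\in(-1,1)$. Also, $e^{\omega t}k_t(x,y)\to\cos(\pi x/2)\cos(\pi y/2)$ uniformly as $t\to\infty$. We may therefore choose $t_1>1$ so that
$$\max_{|x|\le1}\int_{-1}^1k_{t_1}(x,y)\,dy<e^{-(1-\delta/2)\omega t_1},\qquad\min_{|x|\le\alpha}\int_{-\alpha}^\alpha k_{t_1}(x,y)\,dy>2e^{-(1+\delta)\omega t_1}.$$
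If $\ell\to\infty$, $z/\ell\to x\in[-1,1]$ and $vn/\ell^2\to t\in(0,\infty)$, then Donsker's theorem gives
$$W_\ell(n,z,a\ell)\to\int_{-a}^ak_t(x,y)\,dy,\qquad 0<a\le1.$$
Arguing along convergent subsequences, we obtain (d), and also
$$\sup_zW_\ell(n_1,z,\ell)\le e^{-(1-\delta)\omega vn_1/\ell^2}$$
for large $\ell$. Applying the last inequality to $\lfloor n/n_1\rfloor$ consecutive blocks proves (b). □

**A change of measure.** Let Assumption 5.1 hold from here on. Fix $i\ne j$, and put
$$s=s_{ij},\qquad g\triangleq g_i^sg_j^{1-s},\qquad\xi\triangleq\ln(g_i/g_j),\qquad\eta_k\triangleq\ln(g_k/g).$$
Let $\mathbb Q$ be the law under which the $Z_m$ are i.i.d. with density $g/r_{ij}$. Under $\mathbb Q$, the interarrival times are exponential with rate at least $\lambda_1$. The variable $\xi(Z_1)$ has moment generating function $u\mapsto\varphi_{ij}(s+u)/r_{ij}$ near zero. It thus has mean zero, variance $v_{ij}$ and moments of all orders. Define
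$$S_n\triangleq\sum_{m=1}^n\xi(Z_m),\qquad T_{k,n}\triangleq\sum_{m=1}^n\eta_k(Z_m).$$

For a prior with positive coordinates, let $x\triangleq\ln(\pi_i/\pi_j)$ and $G_n\triangleq\Pi_i(\sigma_n)^s\Pi_j(\sigma_n)^{1-s}\le1$. By (2.1),
$$\frac{\Pi_i(\sigma_n)}{\Pi_j(\sigma_n)}=e^{x+S_n},\qquad\frac{\Pi_k(\sigma_n)}{G_n}=\frac{\pi_k}{G_0}\,e^{T_{k,n}}.\tag{A.2}$$
The product of $G_n$ and the $\mathbb P^{\vec\pi}$-density of $(Z_1,\dots,Z_n)$ is $G_0\prod_{m\le n}g(Z_m)$. Hence, with $\psi(z)\triangleq e^{(1-s)z}\wedge e^{-sz}\le1$,
$$\mathbb E^{\vec\pi}\big[\Pi_i(\sigma_n)\wedge\Pi_j(\sigma_n);F\big]=G_0\,r_{ij}^n\,\mathbb E_{\mathbb Q}\big[\psi(x+S_n);F\big]\tag{A.3}$$
for every event $F$ determined by $Z_1,\dots,Z_n$.

The next lemma shows that, for a critical pair, all other hypotheses fade under $\mathbb Q$. This holds even if several pairs are critical.

**Lemma A.2.** *If $(i,j)$ is critical, there are $\theta,\beta\in(0,1)$ such that $\mathbb E_{\mathbb Q}e^{\theta\eta_k(Z_1)}\le\beta$ for every $k\notin\{i,j\}$.*

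*Proof.* We omit the argument $Z_1$. Since $\mathbb E_{\mathbb Q}e^{\eta_k}=1/r$, the mean of $\eta_k$ exists in $[-\infty,\infty)$. Suppose that it is nonnegative. The variables $\eta_i=(1-s)\xi$ and $\eta_j=-s\xi$ are centered. For $l\in\{i,j\}$ and $u=s_{lk}$, Jensen's inequality gives
$$r\ge r_{lk}=r\,\mathbb E_{\mathbb Q}e^{u\eta_l+(1-u)\eta_k}\ge r\,e^{(1-u)\mathbb E_{\mathbb Q}\eta_k}\ge r.$$
Equality throughout forces $u\eta_l+(1-u)\eta_k=0$ almost surely. Taking $l=i$ and then $l=j$, we find that $\eta_k$ is both a negative and a positive multiple of $\xi$. So $\xi=0$, which contradicts $v_{ij}>0$.

Therefore $\mathbb E_{\mathbb Q}\eta_k<0$. Since $(e^{\theta\eta_k}-1)/\theta$ decreases to $\eta_k$ as $\theta\downarrow0$, monotone convergence gives $\mathbb E_{\mathbb Q}e^{\theta\eta_k}<1$ for all small $\theta>0$. There are only finitely many $k$. □

**Proof of Proposition 5.2.** Constants $c,C>0$ may change from line to line but never depend on $K$ or $n$. The threshold for "large $K$" does not depend on $n$. Since $\delta$ is arbitrary, it suffices to take $\delta<1/4$ and to prove (5.2) with $1\pm\delta$ replaced by factors that tend to one as $\delta\downarrow0$.

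The second largest coordinate of a point of $E$ is $\max_{i<j}(\pi_i\wedge\pi_j)$. With $c_0\triangleq\min_{i\ne j}b_{ij}$ and $C_0\triangleq M\max_{i\ne j}b_{ij}$, we therefore have
$$c_0K\max_{i<j}(\pi_i\wedge\pi_j)\le h(\vec\pi)\le C_0K\max_{i<j}(\pi_i\wedge\pi_j)\qquad\text{on }E.\tag{A.4}$$

*Upper bound.* By continuity, it is enough to treat priors with positive coordinates, with constants that do not depend on the prior. Let $F\triangleq\{\underline h_n\ge1/\lambda_M\}$. Lemma 5.3, (A.3) and (A.4) give
$$V_n(\vec\pi)-V(\vec\pi)\le C_0K\sum_{i<j}r_{ij}^n\Psi_{ij},\qquad\Psi_{ij}\triangleq G_0\,\mathbb E_{\mathbb Q}[\psi(x+S_n);F]\le1,\tag{A.5}$$
where $G_0$, $\mathbb Q$, $\psi$, $x$ and $S$ are those of the pair $(i,j)$.

If the pair is not critical, then $r_{ij}^n\le Cr^nn^{-1/2}e^{-\omega vn/L^2}$ for large $K$. Suppose that it is critical. Lemma A.1(a) and the exponential decay of $\psi$ give
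$$\sup_z\mathbb E_{\mathbb Q}\psi(z+S_m)\le C/\sqrt m,\qquad m\ge1.\tag{A.6}$$
This is the required bound on $\Psi_{ij}$ when $n\le L^2$.

Let $n>L^2$, and put $n'\triangleq\lceil\delta n\rceil$ and $\ell\triangleq\ln(C_0\lambda_MK)$. Let $F'$ be the event that $\Pi_k(\sigma_m)\ge e^{-\ell}$ for some $k\notin\{i,j\}$ and some $m\in[n',n]$. By (A.2), $\Pi_k(\sigma_m)\le e^{T_{k,m}}/G_0$. Markov's inequality and Lemma A.2 show that, for large $K$,
$$G_0\,\mathbb Q(F')\le MG_0^{1-\theta}e^{\theta\ell}\sum_{m\ge n'}\beta^m\le Ce^{\sqrt n}\beta^{\delta n}\le\frac C{\sqrt n}\,e^{-\omega vn/L^2}.\tag{A.7}$$

On $F$, by (A.4), at least two coordinates of $\Pi(\sigma_m)$ are at least $e^{-\ell}$ for every $m\le n$. On $F\setminus F'$ and for $n'\le m\le n$, these must be the coordinates $i$ and $j$, so that $|x+S_m|\le\ell$. Apply (A.6) to the last $n'$ steps, and Lemma A.1(b) to the steps between $n'$ and $n-n'$. This yields
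$$\mathbb E_{\mathbb Q}[\psi(x+S_n);F\setminus F']\le\frac C{\sqrt{n'}}\,e^{-(1-\delta)\omega v_{ij}(n-2n')/\ell^2}\le\frac C{\sqrt n}\,e^{-(1-3\delta)\omega vn/L^2}\tag{A.8}$$
for large $K$. The last step uses $v_{ij}\ge v$, $n-2n'\ge(1-2\delta)n-2$ and $\ell/L\to1$. Substituting (A.7) and (A.8) into (A.5) proves the upper bound.

*Lower bound.* Stopping at $\sigma_m$ and using (A.3) and (A.4), we see that $\|V\|\le m/\lambda_1+C_0M^2Kr^m$. The choice $m=\lceil L/\ln(1/r)\rceil$ gives
$$\|V\|\le CL.\tag{A.9}$$

Fix the prior, on which the constants may now depend, and a critical pair $(i,j)$ with $v_{ij}=v$. This time put $\ell\triangleq(1-\delta)L$, and take $B,\alpha,t_1,n_0,n_1$ from Lemma A.1. Let $F_n$ be the event that $|S_n|\le B$ and that, for all $1\le m\le n$ and $k\notin\{i,j\}$,
$$|S_m|\le\ell,\qquad T_{k,m}\le\sqrt L,\qquad\sigma_m-\sigma_{m-1}\le\sqrt L.$$
The posterior probabilities add up to one, and $G_m\le\Pi_i(\sigma_m)\vee\Pi_j(\sigma_m)$. So (A.2) implies that, on $F_n$ and for $0\le m\le n$,
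$$\frac1{\Pi_i(\sigma_m)\wedge\Pi_j(\sigma_m)}\le e^{|x+S_m|}\Big(2+\sum_{k\ne i,j}\frac{\pi_k}{G_0}e^{T_{k,m}}\Big)\le Ce^{\ell+\sqrt L}.$$
Between arrivals, (2.1) gives $\Pi_k(\sigma_m+u)\ge e^{-\lambda_Mu}\Pi_k(\sigma_m)$ for every $k\in I$. By (A.4) and (A.9), for large $K$,
$$\underline h_n\ge cK^\delta e^{-(1+\lambda_M)\sqrt L}\ge2\|V\|\qquad\text{on }F_n.$$
Since $\psi(x+S_n)\ge e^{-|x|-B}$ on $F_n$, Lemma 5.3, (A.3) and (A.4) yield
$$V_n(\vec\pi)-V(\vec\pi)\ge cKr^n\,\mathbb Q(F_n).\tag{A.10}$$

It remains to bound $\mathbb Q(F_n)$ from below. Call a block of consecutive steps *regular* if

- all its interarrival times are at most $\sqrt L$;
- for every $k\notin\{i,j\}$, the partial sums of $\eta_k(Z_m)$ from the start of the block never exceed $\sqrt L$;
- in case the block has at least $n_0$ steps, each of these sums is nonpositive at its end.

By Lemma A.2, $(e^{\theta T_{k,m}})_{m\ge0}$ is a positive supermartingale with mean at most $\beta^m$. The maximal inequality and Markov's inequality show that a block of at most $n_0+n_1$ steps is irregular with probability at most
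$$(n_0+n_1)e^{-\lambda_1\sqrt L}+Me^{-\theta\sqrt L}+M\beta^{n_0}=o(1/L).$$
The lower bounds in Lemma A.1(c) and (d) are all at least a constant multiple of $1/L$. For large $K$, they therefore remain true, after division by two, if the block is also required to be regular.

If $n\le2n_0$, a single regular block and part (c) with $z=0$ give $\mathbb Q(F_n)\ge1/(4\sqrt n)$.

If $n>2n_0$, write $n=n'+bn_1+n_0$ with integers $b\ge0$ and $n_0\le n'<n_0+n_1$. Divide the steps into one block of length $n'$, then $b$ blocks of length $n_1$, and a final block of length $n_0$. Require that every block be regular and that $S$ stay in $[-\ell,\ell]$. Require also that $S$ end the final block in $[-B,B]$ and every other block in $[-\alpha\ell,\alpha\ell]$. Each $T_{k,\cdot}$ is then nonpositive at the start of every block, so these requirements imply $F_n$.

Since $\alpha\ell\le\sqrt{vn_0}$, part (c) applies to the final block, and part (d) applies to the others. The blocks are independent, and $bt_1\le vn/\ell^2$. Hence
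$$\mathbb Q(F_n)\ge\frac c{\sqrt{n_0}}\,e^{-(1+\delta)\omega t_1b}\ge\frac c{\sqrt n}\exp\Big\{-\frac{1+\delta}{(1-\delta)^2}\cdot\frac{\omega vn}{L^2}\Big\}.$$
Together with (A.10), this proves the lower bound. □
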